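# Low-dimensional Faces as Approximate Dominators for Multiple-objective Quasiconvex Maximization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrizosa and Plastria showed that the $(k-1)$-dimensional faces of a polytope form a dominator for $k$ quasiconvex objectives, all but possibly one of them upper-semicontinuous. Under the same assumptions, we extend this theorem to faces of every dimension $d\le k-1$. If the polytope lies in a Euclidean ball of radius $R$, its $d$-dimensional faces dominate each feasible point up to perturbations of that point of size $R\sqrt{\frac{2}{d+1}\ln\frac{k}{d+1}}$. This tolerance is independent of the dimension of the space and vanishes for $d=k-1$. The best tolerance valid for all instances is determined within absolute constant factors for all $k$ and $d$, and asymptotically as $k/(d+1)\to\infty$. For an affine-invariant notion of tolerance the trade-off is found exactly. In particular, for nonnegative concave costs the best worst-case factor is $k/(d+1)$.

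**Key words:** Multiple-objective problems; Quasiconvex maximization; Approximate dominators; Faces of polytopes

## 1. Introduction

Let $S\subset\mathbb R^n$ be a nonempty polytope, let $F:S\to\mathbb R^k$, and consider the multiple-objective problem

$$\max_{x\in S}F(x).\qquad (P[F;S])$$

A set $D\subset S$ is a *dominator* when each $x\in S$ is matched by some $y\in D$ with $F_i(y)\ge F_i(x)$ for all $i$. Denote by $\mathscr F^d$ the union of the faces of $S$ of dimension at most $d$. The main theorem of Carrizosa and Plastria, [6, Proposition 19], states that $\mathscr F^{k-1}$ is a dominator under the following assumption:

**(H)** Each $F_i$ is quasiconvex on $S$, and at most one of them fails to be upper-semicontinuous.

This localization weakens as objectives are added, and says nothing once $k>n$. Nor can $k-1$ simply be lowered: if $S=\{x\in\mathbb R^k: x\ge0,\ \sum_i x_i=1\}$ and $F(x)=-x$, the only dominator is $S$. Even here, however, smaller faces do fairly well. For $k=3$, moving from the centre of the triangle to the midpoint of an edge multiplies no cost $x_i$ by more than $3/2$. One may thus ask, in the spirit of approximate Pareto sets, [12], how much is lost by restricting the search to $\mathscr F^d$.

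Since quasiconvexity is preserved by increasing transformations, we measure the loss in the decision space. Suppose that (H) holds, that $S$ lies in a Euclidean ball of radius $R$, and that $0\le d\le k-1$. Our main result (Proposition 11) gives, for each $x\in S$, a point $y\in\mathscr F^d$ such that, for all $i$,

$$F_i(y)\ge\inf\{F_i(z):z\in S,\ \|z-x\|\le\varepsilon\},\qquad \varepsilon=R\sqrt{\frac{2}{d+1}\ln\frac{k}{d+1}}. \tag{1.1}$$

For $d=k-1$ this is the theorem of [6]. For $d<k-1$ no semicontinuity is needed. If the objectives are $L$-Lipschitz, each loses at most $L\varepsilon$. Hence, for fixed $L$, $R$ and accuracy, faces of dimension $O(\ln k)$ suffice, whatever $n$ may be.

The constant 2 in (1.1) cannot be lowered. Indeed, as $k/(d+1)\to\infty$, the best tolerance valid for all such instances is

$$(1+o(1))\,R\sqrt{1-\Big(\frac{d+1}{k}\Big)^{2/(d+1)}}, \tag{1.2}$$

and it has this order of magnitude for all $k\ge d+1$ (Proposition 14). For tolerances measured relative to $S$ itself, we obtain a necessary and sufficient condition (Proposition 6), which also contains the theorem of [6].

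The closest earlier results deal with linear functions and particular feasible sets. Lovett and Meka, [11], round a point of a cube to a face of at most half the dimension by a random walk which sticks to the constraints it meets. Such walks have been combined with iterated rounding in the unit cube, [1], and applied to approximate Carathéodory theorems, [13], that is, to faces of a simplex. These results are algorithmic, but do not seek optimal constants. Our Lemma 8 is a deterministic counterpart of the walk of [11], valid on any polytope, and precise enough to give an error which vanishes at $d=k-1$.

When $n=d+1$ and $S$ is close to a ball, the question becomes that of covering a sphere by $k$ caps. There the order of magnitude is known, [2, 5, 8, 16], and Ivanov, [10], recently found the exact answer for $k=2n$. Our upper bounds show that arbitrary polytopes of arbitrary dimension are worse than this case by at most a constant factor, and are asymptotically no worse as $k/(d+1)\to\infty$. Finally, the case $d=0$ of Corollary 7 corresponds to the known factor $k$ achieved by weighted-sum optima, see [3].

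Section 2 defines dominators with tolerances and reduces their study to halfspaces. Section 3 settles the affine-invariant case. Section 4 contains the Euclidean upper and lower bounds, and Section 5 applies them to aggregated objectives and to a location model.

## 2. Dominators with tolerances

Throughout, $d\ge0$ is an integer, $\|\cdot\|$ is the Euclidean norm, and $B(x,r)$ is the closed ball with centre $x$ and radius $r$.

DEFINITION 1. *For each $x\in S$ and $i=1,\dots,k$, let $N_i(x)$ be a compact convex set containing $x$. A set $D\subset S$ is a dominator with tolerances $N_1,\dots,N_k$ if for each $x\in S$ there is $y\in D$ with*

$$F_i(y)\ge\inf\{F_i(z):z\in S\cap N_i(x)\},\qquad i=1,\dots,k. \tag{2.3}$$

*If $N_i(x)=B(x,\varepsilon_i)$, we call $D$ an $(\varepsilon_1,\dots,\varepsilon_k)$-dominator, or an $\varepsilon$-dominator when all $\varepsilon_i$ equal $\varepsilon$. If $N_i(x)=x+(\alpha_i-1)(x-S)$ with $\alpha_i\ge1$, we call $D$ a relative $(\alpha_1,\dots,\alpha_k)$-dominator.*

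Taking all $\varepsilon_i=0$, or all $\alpha_i=1$, one recovers ordinary dominators.

PROPOSITION 2. *The following hold.*

1. *If $F_i$ is $L$-Lipschitz and $N_i(x)=B(x,\varepsilon_i)$, then (2.3) implies $F_i(y)\ge F_i(x)-L\varepsilon_i$.*
2. *If $F_i=-g_i$ with $g_i$ concave and nonnegative, and $N_i(x)=x+(\alpha_i-1)(x-S)$, then (2.3) implies $g_i(y)\le\alpha_i g_i(x)$.*
3. *If $S\subset B(c,R)$, then $\mathscr F^0$ is an $R$-dominator.*

*Proof.* Part 1 is immediate. For Part 2, each $z\in S\cap N_i(x)$ satisfies $x=\alpha_i^{-1}z+(1-\alpha_i^{-1})v$ for some $v\in S$, so that $g_i(x)\ge g_i(z)/\alpha_i$.

For Part 3, write $x$ as a convex combination $\sum_j\theta_jv_j$ of vertices. Then

$$\sum_j\theta_j\|v_j-x\|^2=\sum_j\theta_j\|v_j-c\|^2-\|x-c\|^2\le R^2.$$

Hence some vertex lies in $B(x,R)$, and it satisfies (2.3). □

LEMMA 3. *Assume (H), and let $x\in S$ be such that no $y\in\mathscr F^d$ satisfies (2.3). Then there are unit vectors $u_i$ and numbers $b_i>\max_{z\in N_i(x)}\langle u_i,z\rangle$ such that the polytope*

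$$W=\{y\in S:\langle u_i,y\rangle\le b_i,\ i=1,\dots,k\} \tag{2.4}$$

*contains $x$ and does not meet $\mathscr F^d$.*

*Proof.* Let $C_i$ be the set of $y\in S$ violating the $i$-th inequality of (2.3). These sets are convex, they cover $\mathscr F^d$, and $C_i\cap N_i(x)=\emptyset$. By (H) we may assume that $C_1,\dots,C_{k-1}$ are open in $S$.

The set $Z=\mathscr F^d\setminus\bigcup_{i<k}C_i$ is a compact subset of $C_k$. Hence its convex hull is compact and disjoint from $N_k(x)$. Replace $C_k$ by the intersection of $S$ with a small open convex neighbourhood of this hull, or by $\emptyset$ if $Z$ is empty. The properties above persist, and now every $C_i$ is open in $S$.

Each $y\in\mathscr F^d$ is the centre of a closed ball $B_y$ of positive radius with $B_y\cap S\subset C_{i(y)}$ for some index $i(y)$. Select finitely many of these balls covering $\mathscr F^d$, and let $K_i$ be the convex hull of the selected sets $B_y\cap S$ with $i(y)=i$. Then $K_i$ is a compact convex subset of $C_i$, and the $K_i$ cover $\mathscr F^d$. Strict separation gives a unit vector $u_i$ and a number $b_i$ with

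$$\max_{z\in N_i(x)}\langle u_i,z\rangle<b_i<\min_{y\in K_i}\langle u_i,y\rangle,$$

the minimum being $+\infty$ if $K_i$ is empty. The result follows. □

REMARK 4. The passage to compact sets is needed even for zero tolerances. Take $S=[-1,1]\times[0,1]$, $x=0$, and the continuous convex function $F_1(y)=-y_1-\sqrt{y_2}$. No linear function is positive on $\{y\in S:F_1(y)<F_1(x)\}$, since this set contains $(1,0)$ and all points $(-\sqrt t/2,t)$, $0<t\le1$. Thus the separation (4.15) of [6] may fail at boundary points. The theorem of [6] is unaffected, as Proposition 6 below confirms.

The next lemma is the usual count of active constraints, compare [6, Lemma 18] and [7].

LEMMA 5. *Let $W$ be obtained from $S$ by adding finitely many constraints $\langle u_i,y\rangle\le b_i$. Let $y\in W\setminus\mathscr F^d$ and $A=\{i:\langle u_i,y\rangle=b_i\}$. Then there is a linear subspace $T$, orthogonal to all $u_i$ with $i\in A$, such that $\dim T\ge d+1-|A|$ and $y+v\in W$ for all sufficiently small $v\in T$.*

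*Proof.* The point $y$ lies in the relative interior of a face of $S$ of dimension at least $d+1$. Let $T$ consist of the vectors parallel to that face and orthogonal to all $u_i$, $i\in A$. □

## 3. Relative tolerances

PROPOSITION 6. *Let $\alpha_1,\dots,\alpha_k\ge1$. The set $\mathscr F^d$ is a relative $(\alpha_1,\dots,\alpha_k)$-dominator for every polytope $S$ and every $F$ satisfying (H) if and only if*

$$\sum_{i=1}^k\frac1{\alpha_i}\le d+1. \tag{3.5}$$

*Proof.* Assume (3.5), and suppose that for some $x\in S$ no $y\in\mathscr F^d$ satisfies (2.3). Take $u_i$, $b_i$ and $W$ from Lemma 3, and put $\mu_i=\min_{v\in S}\langle u_i,v\rangle$. The condition on $b_i$ reads

$$b_i-\mu_i>\alpha_i(\langle u_i,x\rangle-\mu_i)\ge0.$$

Hence the affine functions $\ell_i(y)=(\langle u_i,y\rangle-\mu_i)/(b_i-\mu_i)$ are nonnegative on $S$, and $\ell_i(x)<1/\alpha_i$.

Let $y$ be a vertex of $W$ minimizing $\sum_i\ell_i$ over $W$. Its set of active indices is $A=\{i:\ell_i(y)=1\}$, and

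$$|A|\le\sum_i\ell_i(y)\le\sum_i\ell_i(x)<d+1.$$

Since $y\notin\mathscr F^d$, Lemma 5 shows that $y$ is not a vertex of $W$, a contradiction.

Conversely, let $\sigma=\sum_i1/\alpha_i>d+1$, and take

$$S=\Big\{y\in[0,1]^k:\sum_iy_i=d+1\Big\},\qquad F_i(y)=-y_i. \tag{3.6}$$

A point of $S$ with all coordinates below 1 has at least $d+2$ coordinates in $]0,1[$. These may be varied freely subject to a constant sum, so the point is not in $\mathscr F^d$. Thus each point of $\mathscr F^d$ has a coordinate equal to 1.

Now define $x\in S$ by $x_i=(d+1)/(\sigma\alpha_i)$. By Part 2 of Proposition 2, (2.3) forces $y_i\le\alpha_ix_i<1$ for all $i$, whence $y\notin\mathscr F^d$. □

COROLLARY 7. *Let $g_1,\dots,g_k:S\to[0,\infty[$ be concave, and let $d\le k-1$. For each $x\in S$ there is $y\in\mathscr F^d$ with*

$$g_i(y)\le\frac{k}{d+1}\,g_i(x),\qquad i=1,\dots,k.$$

*No smaller factor is valid for all polytopes, even for linear $g_i$.*

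*Proof.* A finite convex function on a polytope is upper-semicontinuous, [14, Theorems 10.2 and 20.5]. Hence Propositions 6 and 2 apply to $F_i=-g_i$ and $\alpha_i=k/(d+1)$. For the last assertion, use (3.6) with $x_i=(d+1)/k$. □

## 4. Euclidean tolerances

In this section $S\subset B(c,R)$, with $R>0$. We first obtain a criterion for arbitrary tolerances $\varepsilon_i$, then deduce the main result, and finally show how close it is to optimal.

### 4.1. A MAXIMUM PRINCIPLE

Let $\varphi$ be the standard normal density, and put $p(\tau)=2\int_\tau^\infty\varphi(z)\,dz$. Integration by parts gives

$$2\int_\tau^\infty z(z-\tau)\varphi(z)\,dz=p(\tau). \tag{4.7}$$

For $s\ge0$ define $V(s,0)=0$ and

$$V(s,t)=2\int_{s/\sqrt t}^\infty(z\sqrt t-s)^2\varphi(z)\,dz,\qquad t>0.$$

The function $V$ is nonincreasing in $s$, and $0\le V(s,t)\le V(0,t)=t$. It is continuous on $[0,\infty[^2$ and smooth for $t>0$. Differentiating and using (4.7), we get

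$$V_t(s,t)=p(s/\sqrt t),\qquad V_{ss}(s,t)=2p(s/\sqrt t). \tag{4.8}$$

Thus $V(s,t)$ is the expected time, up to time $t$, that a Brownian motion spends stuck at an absorbing barrier initially at distance $s$. This explains the connection with [11], although the proof does not use it.

LEMMA 8. *Let $W$ be given by (2.4) with unit vectors $u_i$, and suppose $W\cap\mathscr F^d=\emptyset$. Put $s_i(y)=b_i-\langle u_i,y\rangle$. Then, for all $x\in W$ and $t_0>0$,*

$$\|x-c\|^2+(d+1)t_0-\sum_{i=1}^kV(s_i(x),t_0)\le R^2. \tag{4.9}$$

*Proof.* Fix $\mu\in\,]0,d+1[$, and let $(y,t)$ maximize the continuous function

$$\Psi(y,t)=\|y-c\|^2+\mu t-\sum_iV(s_i(y),t)$$

over $W\times[0,t_0]$. We claim that $t=0$.

Suppose that $t>0$. Put $p_i=p(s_i(y)/\sqrt t)$ and $A=\{i:s_i(y)=0\}$, so that $p_i=1$ for $i\in A$. Since $t$ can be decreased, $\Psi_t(y,t)\ge0$. By (4.8), this means

$$|A|+\sum_{i\notin A}p_i\le\mu<d+1. \tag{4.10}$$

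Let $T$ be the subspace given by Lemma 5, with orthonormal basis $e_1,\dots,e_r$, where $r\ge d+1-|A|\ge1$. Each function $\theta\mapsto\Psi(y+\theta e_j,t)$ has a local maximum at 0, and its terms with $i\in A$ are constant. Its second derivative at 0 is therefore

$$2-2\sum_{i\notin A}p_i\langle u_i,e_j\rangle^2\le0.$$

Summing over $j$ and using $\sum_j\langle u_i,e_j\rangle^2\le1$, we obtain

$$d+1-|A|\le r\le\sum_{i\notin A}p_i,$$

which contradicts (4.10).

Hence $t=0$, and $\Psi(x,t_0)\le\|y-c\|^2\le R^2$. Letting $\mu\to d+1$ gives (4.9). □

PROPOSITION 9. *Assume (H), and let $\varepsilon_1,\dots,\varepsilon_k\ge0$. If*

$$R^2+\sum_{i=1}^kV(\varepsilon_i,t)<(d+1)t\quad\text{for some }t>0, \tag{4.11}$$

*then $\mathscr F^d$ is an $(\varepsilon_1,\dots,\varepsilon_k)$-dominator.*

*Proof.* Otherwise Lemma 3 yields a polytope $W$ missing $\mathscr F^d$ and a point $x\in W$ with $s_i(x)>\varepsilon_i$ for all $i$. Since $V$ is nonincreasing in $s$, (4.9) contradicts (4.11). □

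### 4.2. DOMINATION BY FACES OF ANY DIMENSION

LEMMA 10. *For every $\kappa>1$ and $\varepsilon>0$ there is $t>0$ with*

$$t-\kappa V(\varepsilon,t)>\frac{\varepsilon^2}{2\ln\kappa}.$$

*Proof.* For $\tau\ge0$, let $X$ be the excess over $\tau$ of a standard normal variable conditioned to exceed $\tau$. Put

$$h(\tau)=\mathbb EX,\qquad\lambda(\tau)=\frac{2\varphi(\tau)}{p(\tau)}=h(\tau)+\tau.$$

By (4.7), $\mathbb EX^2=1-\tau h$. Moreover $\lambda'=\lambda h$, so that

$$h'=\lambda h-1=h^2-\mathbb EX^2<0.$$

Since $h$ is strictly decreasing,

$$\mathbb EX^2=2\int_0^\infty\mathbb E(X-s)_+\,ds=2\int_0^\infty\mathbb P(X>s)\,h(\tau+s)\,ds<2h(\tau)^2,$$

which is a form of Sampford's inequality, [15]. Consequently,

$$\Big(\frac\tau h\Big)'=\frac{\lambda(1-\tau h)}{h^2}<2\lambda=(-2\ln p)'.$$

Both $\tau/h$ and $-2\ln p$ vanish at 0, so $\tau/h(\tau)<-2\ln p(\tau)$ for all $\tau>0$.

Choose $\tau>0$ with $p(\tau)=1/\kappa$, and let $t=\varepsilon^2/\tau^2$. Then $V(\varepsilon,t)=t\,p(\tau)\,\mathbb EX^2$, whence

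$$t-\kappa V(\varepsilon,t)=t\tau h(\tau)=\varepsilon^2\,\frac{h(\tau)}\tau>\frac{\varepsilon^2}{2\ln\kappa}.\qquad\square$$

We can now prove the main result, in a form which allows $q$ of the objectives to be matched without any loss. The case $q=0$ is (1.1).

PROPOSITION 11. *Let $S$ be a polytope contained in a ball of radius $R$, let $F_1,\dots,F_k$ be quasiconvex on $S$, and let $0\le q\le d\le k-1$ be integers. Put*

$$\varepsilon=R\sqrt{\frac{2}{d+1-q}\ln\frac{k-q}{d+1-q}},$$

*and let $\varepsilon_i=0$ for $i\le q$ and $\varepsilon_i=\varepsilon$ for $i>q$. Suppose that, among the $F_i$ with $\varepsilon_i=0$, at most one fails to be upper-semicontinuous. Then $\mathscr F^d$ is an $(\varepsilon_1,\dots,\varepsilon_k)$-dominator.*

*Proof.* If $d=k-1$, all tolerances vanish and (H) holds, so Proposition 6 applies with all $\alpha_i=1$.

Let $d<k-1$, and put $m=d+1-q$ and $\kappa=(k-q)/m>1$. By Lemma 10, there is $t>0$ such that

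$$(d+1)t-qV(0,t)-(k-q)V(\varepsilon,t)=m\big(t-\kappa V(\varepsilon,t)\big)>\frac{m\varepsilon^2}{2\ln\kappa}=R^2.$$

Thus (4.11) holds. By continuity it still holds with $\varepsilon-\delta$ in place of $\varepsilon$, for some $\delta\in\,]0,\varepsilon[$.

Replacing $F_i$ by $\arctan F_i$ affects neither the assumptions nor (2.3), so we may assume that $F$ is bounded. Let $G_i=F_i$ for $i\le q$, and

$$G_i(y)=\inf\{F_i(z):z\in S,\ \|z-y\|<\delta\}\quad\text{for }i>q.$$

For $i>q$, the set $\{G_i<\beta\}$ is the intersection of $S$ with the open $\delta$-neighbourhood of the convex set $\{F_i<\beta\}$. Hence $G_i$ is quasiconvex and upper-semicontinuous, and $G$ satisfies (H).

Given $x\in S$, Proposition 9 applied to $G$ yields $y\in\mathscr F^d$ such that $F_i(y)\ge F_i(x)$ for $i\le q$, and

$$F_i(y)\ge G_i(y)\ge\inf_{S\cap B(x,\varepsilon-\delta)}G_i\ge\inf_{S\cap B(x,\varepsilon)}F_i\quad\text{for }i>q.\qquad\square$$

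When $k$ is exponential in $d$, a different potential does better. It rests on the classical fact that suitable negative powers of the distance are superharmonic on all affine subspaces of large enough dimension, see e.g. [9].

PROPOSITION 12. *Assume (H), $d\ge3$ and $k\ge2$. Then $\mathscr F^d$ is an $\varepsilon$-dominator for $\varepsilon=R\sqrt{1-k^{-2/(d-2)}}$.*

*Proof.* Suppose that the assertion fails at $x$. We may assume that $R=1$ and $x=0$. Take $u_i$ and $b_i>\varepsilon$ from Lemma 3, and fix $\eta$ with $\varepsilon<\eta<\min\{1,b_1,\dots,b_k\}$. Since $k=(1-\varepsilon^2)^{-(d-2)/2}$, there is $\beta\in\,]0,d-2[$ with $k<(1-\eta^2)^{-\beta/2}$.

The polytope $S'=\{y\in S:\langle c,y\rangle\le0\}$ contains 0, and its points satisfy

$$\|y\|^2=\|y-c\|^2+2\langle c,y\rangle-\|c\|^2\le1.$$

Hence $U(y)=\sum_i\|y-u_i/\eta\|^{-\beta}$ is smooth near $S'$. Let $y$ minimize $U$ over $S'$.

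If $y\notin\mathscr F^d$, Lemma 5 applied to $S'$ gives a subspace $T$ of dimension at least $d$ along which $y$ is an unconstrained local minimum. The Hessian of the $i$-th term of $U$ at $y$ is

$$\beta r^{-\beta-2}\big((\beta+2)ee^\top-I\big),$$

where $r=\|y-u_i/\eta\|$ and $e$ is a unit vector. Its trace on $T$ is at most $\beta r^{-\beta-2}(\beta+2-d)<0$. Summing over $i$ contradicts minimality.

Thus $y\in\mathscr F^d$, and so $\langle u_i,y\rangle>b_i>\eta$ for some $i$. For this index, $\|y-u_i/\eta\|^2\le\eta^{-2}-1$. Therefore

$$U(y)\ge\eta^\beta(1-\eta^2)^{-\beta/2}>k\eta^\beta=U(0),$$

again a contradiction. □

### 4.3. THE BEST POSSIBLE TOLERANCE

Let $\varepsilon^*(k,d)$ be the infimum of those $\varepsilon\ge0$ such that $\mathscr F^d$ is an $\varepsilon$-dominator for every polytope $S$ contained in a unit ball of any dimension and every $F:S\to\mathbb R^k$ satisfying (H).

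A finite set $Q$ of unit vectors in a Euclidean space is said to have *height* $\eta>0$ if $\max_{u\in Q}\langle u,y\rangle\ge\eta\|y\|$ for all $y$ in that space. Parts 2–4 below are standard constructions of coverings of the sphere, see e.g. [4].

LEMMA 13. *The following hold.*

1. *If a set of at most $k$ unit vectors in $\mathbb R^{d+1}$ has height $\eta$, then $\varepsilon^*(k,d)\ge\eta$.*
2. *If $Q_1,\dots,Q_r$ have heights $\eta_1,\dots,\eta_r$ in mutually orthogonal subspaces, their union has height $(\sum_l\eta_l^{-2})^{-1/2}$ in the sum of these subspaces.*
3. *In $\mathbb R^\nu$ there is a set of $\nu+1$ unit vectors with height $1/\nu$.*
4. *For $0<\delta<\eta<1$, there is in $\mathbb R^\nu$ a set with height $\eta-\delta$ and at most $M=\lceil2\nu^2(1-\eta^2)^{-\nu/2}\ln(3/\delta)\rceil$ elements.*

*Proof.* For Part 1, list the vectors as $u_1,\dots,u_k$, with repetitions if needed, and let $F_i(y)=-\langle u_i,y\rangle$. For $0<\theta<1$, take a polytope $S$ with $B(0,\theta)\subset S\subset B(0,1)$. Then $\mathscr F^d$ is the boundary of $S$, so each of its points $y$ has $F_i(y)\le-\theta\eta$ for some $i$. On the other hand, $F_i\ge-\varepsilon$ on $B(0,\varepsilon)$. Hence $\varepsilon^*\ge\theta\eta$, and we let $\theta\to1$.

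For Part 2, if $a$ is the maximum of $\langle u,y\rangle$ over the union, the $l$-th component of $y$ has norm at most $a/\eta_l$.

For Part 3, take the vertices of a regular simplex inscribed in the unit sphere, whose inradius is $1/\nu$.

For Part 4, let $\omega_\nu$ be the volume of the unit ball of $\mathbb R^\nu$. For a unit vector $e$, the cap $\{u:\|u\|=1,\ \langle u,e\rangle\ge\eta\}$ has area at least that of its base, $\omega_{\nu-1}(1-\eta^2)^{(\nu-1)/2}$. The sphere has area $\nu\omega_\nu\le2\nu\omega_{\nu-1}$. Hence the cap has normalized measure $\mu\ge(1-\eta^2)^{\nu/2}/(2\nu)$.

Fix a $\delta$-net of the sphere with at most $(3/\delta)^\nu$ points, and draw $M$ unit vectors independently and uniformly. The probability that they all miss the cap of some point of the net is less than $(3/\delta)^\nu\exp(-\mu M)\le1$. Some outcome therefore meets all these caps, and it has height $\eta-\delta$. □

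PROPOSITION 14. *Let $m=d+1\le k$, $\Lambda=\ln(k/m)$ and $\rho=\sqrt{1-(m/k)^{2/m}}$.*

1. *If $k\le2m$, then $\frac23\sqrt{2\Lambda/m}\le\varepsilon^*(k,d)\le\sqrt{2\Lambda/m}$.*
2. *As $k/m\to\infty$, $\varepsilon^*(k,d)/\rho\to1$, uniformly in $m$.*
3. *There is an absolute constant $C$ such that $\rho/C\le\varepsilon^*(k,d)\le C\rho$ for all $k\ge m$.*

*Proof.* By Propositions 2 and 11,

$$\varepsilon^*\le\min\{1,\sqrt{2\Lambda/m}\}. \tag{4.12}$$

*Part 1.* The case $k=m$ is clear, so let $k=m+j$ with $1\le j\le m$. Write $m/j=a+f$, with $a\ge1$ an integer and $0\le f<1$. Split $\mathbb R^m$ into $j$ orthogonal subspaces of dimensions $m_l\in\{a,a+1\}$. Since $8f(1-f)\le(1+f)^2\le(a+f)^2$,

$$\sum_lm_l^2=j\big((a+f)^2+f(1-f)\big)\le\frac{9m^2}{8j}.$$

A regular simplex in each subspace uses $k$ vectors in all. By Lemma 13 and $\Lambda\le j/m$,

$$\varepsilon^*\ge\frac{2\sqrt{2j}}{3m}\ge\frac23\sqrt{2\Lambda/m}.$$

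*Part 2.* Note that $\rho^2=1-e^{-2\Lambda/m}$. Passing to subsequences, it suffices to treat sequences of pairs $(k,m)$ with $\Lambda\to\infty$ and $\Lambda/m\to\gamma\in[0,\infty]$.

Suppose first that $\gamma>0$, so that $\rho\to\rho_0=\sqrt{1-e^{-2\gamma}}>0$. If $\gamma=\infty$, (4.12) gives $\limsup\varepsilon^*\le\rho_0$. If $\gamma<\infty$, then $m\to\infty$ and $(\ln k)/(d-2)\to\gamma$, and Proposition 12 gives the same bound.

For the lower bound, fix $0<\delta<\eta<\rho_0$, so that $\gamma'=-\frac12\ln(1-\eta^2)<\gamma$. In Part 4 of Lemma 13 with $\nu=m$, we have

$$\ln M=\gamma'm+2\ln m+O(1).$$

Here $\gamma'm/\Lambda$ has a limit smaller than 1, and $\ln m=o(\Lambda)$ because $m=O(\Lambda)$. Hence eventually $M\le e^\Lambda\le k$, and $\varepsilon^*\ge\eta-\delta$. It follows that $\varepsilon^*\to\rho_0$.

Suppose now that $\gamma=0$. Then $\rho\sim\sqrt{2\Lambda/m}$, and (4.12) is the required upper bound. Put $\nu=\lceil\min\{\Lambda^2,\sqrt{\Lambda m}\}\rceil$, so that

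$$\Lambda=o(\nu),\qquad\ln\nu=o(\Lambda),\qquad\nu=o(m).$$

Fix $\theta\in\,]0,1[$, and let $\eta=\sqrt{2\theta\Lambda/\nu}$ and $\delta=1/\nu$. Then $\eta\to0$, $\delta=o(\eta)$, and $\ln M=(\theta+o(1))\Lambda$.

Split $\mathbb R^m$ into $r=\lceil m/\nu\rceil$ orthogonal subspaces of dimension at most $\nu$, and apply Part 4 of Lemma 13 in each. Eventually this uses at most $rM\le me^\Lambda=k$ vectors, whence

$$\varepsilon^*\ge\frac{\eta-\delta}{\sqrt r}\sim\sqrt{2\theta\Lambda/m}.$$

Since $\theta<1$ is arbitrary, Part 2 follows.

*Part 3.* We have $(1-e^{-1})\min\{1,2\Lambda/m\}\le\rho^2\le2\Lambda/m$, so the upper bound follows from (4.12). By Part 2, there is $K\ge2$ such that $\varepsilon^*\ge\rho/2$ whenever $k\ge Km$. For $k\le2m$, Part 1 gives $\varepsilon^*\ge2\rho/3$. For $2m\le k\le Km$, the coordinate vectors and their opposites have height $1/\sqrt m$, so $\varepsilon^*\ge\rho/\sqrt{2\ln K}$. □

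REMARK 15. The case $\gamma=0$ shows that the constant 2 in (1.1) is best possible. All the lower bounds use linear objectives. The exact value of $\varepsilon^*(k,d)$ for given $k>d+1$ is not determined here, and no optimality is claimed for $q>0$ in Proposition 11.

## 5. Application: Aggregated objectives and semi-obnoxious location

Corollary 22 of [6] places an optimum of a nondecreasing function of $k$ quasiconvex criteria on a face of dimension $k-1$. For Lipschitz criteria, a prescribed accuracy only requires logarithmic dimension.

COROLLARY 16. *Let $S$ be a polytope contained in a ball of radius $R$, and let $F_1,\dots,F_k$ be quasiconvex and $L$-Lipschitz on $S$. Let $\Phi:\mathbb R^k\to\mathbb R$ be componentwise nondecreasing and 1-Lipschitz for the maximum norm. For $\delta>0$, put*

$$d=\min\{k-1,\ \lfloor2L^2R^2\delta^{-2}\ln k\rfloor\}.$$

*Then $\max_{y\in\mathscr F^d}\Phi(F(y))\ge\max_{x\in S}\Phi(F(x))-\delta$.*

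*Proof.* With $\varepsilon$ as in (1.1), one has $L\varepsilon\le\delta$. Apply Propositions 11 and 2 at an optimal $x$. □

This covers the minimum, the mean and every order statistic of the criteria.

Consider finally a facility to be placed in a polytope $S\subset B(c,R)$, at a quasiconcave transportation cost $g$, and far from given points $a_1,\dots,a_r$. In the plane, [6] handles the distance to the nearest point by a Voronoi subdivision. In high dimension such a subdivision can be very large. It may be avoided by treating each distance as a separate objective.

PROPOSITION 17. *Let $1\le d\le r$. For each $x\in S$ there is $y\in\mathscr F^d$ such that $g(y)\le g(x)$ and*

$$\|y-a_j\|\ge\|x-a_j\|-R\sqrt{\frac2d\ln\frac rd},\qquad j=1,\dots,r.$$

*Proof.* Apply Proposition 11 with $k=r+1$, $q=1$, $F_1=-g$ and $F_{j+1}(y)=\|y-a_j\|$, and then Part 1 of Proposition 2. □

For $r=10^6$, faces of dimension 265 give no increase in cost and a loss below $R/4$ in every distance, whatever the dimension of $S$. Applied to the same objectives, the exact theorem of [6] requires faces of dimension $10^6$.
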